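# The Price of a Missing Threshold in Byzantine Robust Aggregation

Claude

*Autonomous unpublished manuscript*

## Abstract

A Byzantine robust aggregator averages $n$ vectors in $\mathbb R^d$, an $\epsilon$ fraction of which is adversarial. Strong aggregators keep the bias within $O(\sqrt\epsilon)$ times the clean standard deviation in the noisiest direction, and they need no precomputed variance threshold to do so. A few noisy coordinates can therefore set the attacker's budget on all the others. We ask how far this guarantee can be improved by measuring both the bias and the clean variance outside an unknown set of $s$ coordinates.

For $\epsilon\le 1/3$ and $n\ge 8$, if the threshold is known within a factor $K$, we show that the optimal bias factor is
$$\Theta\Big(\sqrt{\epsilon\,\min\{n,\ s+1,\ \sqrt{K(s+1)}\}}\Big).$$
For small $\epsilon$, large $s$ and sufficiently large $n$, it is asymptotically $(2s)^{1/4}\sqrt\epsilon$ with an exact threshold and $\sqrt{s\epsilon}$ with none. The lower bounds hold for every aggregator. The upper bounds are attained in polynomial time and, for $\epsilon\le1/12$, up to constants in randomized time $\tilde O(nd)+\mathrm{poly}(n,s)$. A fourth-root law also holds for identity-covariance Gaussian data with unlimited samples.

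## 1 Introduction

Robust aggregation limits what poisoned gradients can do to a training step. If the clean gradients have mean $\mu_S$ and covariance $\Sigma_S$, a *strong* aggregator returns a point within $\beta\sqrt{\|\Sigma_S\|}$ of $\mu_S$, where $\beta$ does not depend on the dimension [2].

Earlier implementations compare the covariance with a precomputed threshold $\Gamma$ and process the coordinates in chunks [3]. The HiDRA attack exploits this design [4]. Lee, Kolluri, Saxena and Chang [1] propose RandEigen in order to dispense with both the threshold and the chunks. For the guarantee above, the threshold is indeed unnecessary: the optimal order $\beta=O(\sqrt\epsilon)$ is achievable without it [5].

**Local Robust Aggregation.** This guarantee uses one number for the entire gradient. If a handful of parameters dominate $\|\Sigma_S\|$, it permits a large bias on every other parameter. That matters for backdoors, which can reside in a single word embedding [7].

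We would like to set aside any $s$ coordinates and bound the bias on the rest by the clean variance *on the rest*. The aggregator is not told which coordinates are set aside. Table 1 shows what is possible.

*Table 1. Bias factors outside $s$ unknown coordinates, for $1\le s<\min\{n,d\}$, $n\ge8$ and $\epsilon\le1/3$.*

| Aggregator | Threshold | Bias factor |
|---|---|---|
| Coordinate-wise trimmed mean [6] | none | $O(\sqrt{\epsilon\min\{n,d\}})$ |
| Any rotation-equivariant rule (Proposition 1) | any | infinite if $s\ge\lceil1/\epsilon\rceil-2$ |
| Optimal (this work) | exact | $\Theta(\sqrt\epsilon\,s^{1/4})$ |
| Optimal (this work) | within a factor $K\le s$ | $\Theta(\sqrt\epsilon\,(Ks)^{1/4})$ |
| Optimal (this work) | none | $\Theta(\sqrt\epsilon\,s^{1/2})$ |

**Our Contribution.** We determine the optimal factor in all parameters, with the leading constants for an exact threshold and for none (Theorem 1). Coordinates that we do not even have to estimate force a bias of order $s^{1/4}$ on the others. Removing the threshold squares this factor.

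The threshold has a second effect. With it, one aggregator attains the fourth-root bound for every $s$ at once, and in particular remains strong (Theorem 2). Without it, *any finite* local guarantee forces an ordinary bias factor of order $\sqrt{\epsilon\min\{n,s\}}$ (Corollary 1).

Our upper bounds are algorithmic. A filter on both rows and columns makes the running time quasi-linear in $d$ (Theorem 3). We also find the optimal bias for Gaussian data (Theorem 4).

**Caveat.** These are worst-case results about one aggregation step, and we report no experiments. The $\mathrm{poly}(n,s)$ term comes from a large convex program that we do not claim is practical. None of our proofs relies on the analysis of RandEigen.

## 2 Motivation & Problem Definition

### 2.1 Threat Model

The input $X$ has rows $x_1,\dots,x_n\in\mathbb R^d$. A set $S$ of $(1-\epsilon)n$ rows is clean, and the other rows are arbitrary. Throughout, $\epsilon<1/2$ and $\epsilon n$ is a positive integer.

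The clean covariance is controlled only on an unknown set $B$ of at least $d-s$ coordinates. The remaining columns may be naturally noisy, or may have been overwritten in every row.

We write $z_B$ for the restriction of $z$ to $B$, and $\Sigma_{S,B}$ for the corresponding principal submatrix of $\Sigma_S$. Covariances are normalized by total weight. Unmarked norms are Euclidean or spectral. Put
$$h=(1-\epsilon)n,\qquad \bar\epsilon=\frac{\epsilon(1-\epsilon)}{(1-2\epsilon)^2}=\epsilon+O(\epsilon^2).$$

### 2.2 Local Byzantine Robust Aggregation

The defender knows an interval $J=[\Gamma/K,\Gamma]$ of possible variance bounds. The case $K=1$ is an exact threshold. By $K=\infty$ we mean $J=[0,\infty)$, and terms containing $K$ are then dropped from minima.

**Definition 1.** An *explanation* of $X$ is a triple $(S,B,\gamma)$ with $|S|=h$, $|B|\ge d-s$, $\gamma\in J$ and $\|\Sigma_{S,B}\|\le\gamma$. A possibly randomized aggregator $f$ has *local bias factor* $\beta$ if, for every $X$ and every explanation,
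$$\mathbb E\,\|(f(X)-\mu_S)_B\|\le\beta\sqrt\gamma .$$
Let $\beta^*(s,K)$ be the infimum of $\beta$ over all aggregators.

For $s=0$ and $K=\infty$ this is the guarantee sought in [1]. We call that factor the *ordinary* bias factor.

## 3 Background: Why the Threshold Is Usually Free

### 3.1 Comparing Two Explanations

**Fact 1.** Let $0\le w'\le w$ be weights on a finite set of vectors, with totals $W'>0$ and $W$. If the covariance under $w$ has norm at most $\gamma$, then the weighted means satisfy
$$\|\mu_{w'}-\mu_w\|^2\le\gamma\,(W-W')/W'.$$

Indeed, for $W'<W$, the covariance dominates its between-group part $\frac{W'}{W-W'}(\mu_{w'}-\mu_w)(\mu_{w'}-\mu_w)^\top$.

Two candidate clean sets overlap heavily, so Fact 1 makes their means close relative to the larger of their variances. When $s=0$, one may therefore output the mean of the candidate with the least variance. When $s>0$, two explanations are comparable only on $B\cap B'$, and the best one says nothing about the coordinates it omits.

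### 3.2 A Drawback of Prior Aggregators

Call $f$ *rotation-equivariant* if applying an orthogonal map to its inputs applies the same map to its output distribution. Unchunked spectral filters with symmetric tie-breaking have this property. So does RandEigen, whose projection is Gaussian.

**Proposition 1.** *If $d>s\ge\lceil1/\epsilon\rceil-2$, no rotation-equivariant aggregator has a finite local bias factor, for any $K$.*

*Proof.* Let $g=\lceil1/\epsilon\rceil$. Let $y_1,\dots,y_g$ be the unit vertices of a centered regular simplex in the first $g-1$ coordinates. Place at most $\epsilon n$ rows at each point $Dy_j$.

Since $\sum_jy_j=0$, some $j$ satisfies $\mathbb E|\langle f(X),y_j\rangle+D/(g-1)|\ge D/(g-1)$. Rotate within these coordinates so that $y_j$ is the $(g-1)$-th basis vector.

Let $S$ avoid the rows at $Dy_j$, and let $B=\{g-1,\dots,d\}$. Every row of $S$ has value $-D/(g-1)$ in coordinate $g-1$, and $\Sigma_{S,B}=0$. Now let $D\to\infty$. ∎

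## 4 The Hard Inputs and Our Proposed Aggregator

### 4.1 Overview

The lower bound arranges about $\sqrt{2s}$ explanations so that every pair disagrees on a coordinate of its own. Whatever the aggregator outputs, some explanation accumulates error from many of these disputes.

The upper bound shows that this arrangement is the worst one. It compares two independent copies of a mixture of explanations, and the comparison remains valid for a semidefinite relaxation of such mixtures.

### 4.2 The Hard Inputs

We need nearly uncorrelated candidate sets of corrupted rows. Marcus, Spielman and Srivastava [8, Theorem 1.4] prove the following. If independent, finitely supported random vectors satisfy $\sum_a\mathbb E\,y_ay_a^\top=I$ and $\mathbb E\|y_a\|^2\le\delta$, then $\|\sum_ay_ay_a^\top\|\le(1+\sqrt\delta)^2$ with positive probability.

For a uniformly random set $T$ of $\epsilon n$ rows, the vector $(\mathbf 1_T-\epsilon\mathbf 1)/\sqrt{n\epsilon(1-\epsilon)}$ has unit length. By symmetry, its second moment on $\mathbf 1^\perp$ is $I/(n-1)$. Apply the theorem to $m\ge2$ independent copies, scaled by $\sqrt{(n-1)/m}$. This gives sets $T_1,\dots,T_m$ whose indicators have a correlation matrix $C$ with
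$$\|C\|\le\Lambda:=\big(1+\sqrt{m/(n-1)}\big)^2 .$$
In particular, the average off-diagonal entry of $C$ is at most $(\Lambda-1)/(m-1)$.

Let $G$ be a simple graph with at most $m$ vertices, none isolated, and at most $d$ edges. Give each vertex $a$ a scale $\sigma_a\ge0$. By averaging over injective assignments of the sets to the vertices, we may assume
$$\sum_{ab\in G}(\sigma_a+\sigma_b)(1-C_{ab})\ \ge\ \Big(1-\frac{\Lambda-1}{m-1}\Big)\sum_a\sigma_a\deg a. \tag{1}$$

Assign a distinct coordinate to each edge $ab$ with $a<b$, and let that column of $X$ be
$$\frac{\sigma_b\mathbf 1_{T_a}-\sigma_a\mathbf 1_{T_b}}{\sqrt{\epsilon\Lambda}}. \tag{2}$$
All other columns are zero. Let $S_a=[n]\setminus T_a$, let $\partial a$ be the coordinates of the edges at $a$, and let $B_a$ consist of $\partial a$ and the unassigned coordinates.

When the scales are equal, every individual column has variance $O(\sigma_a^2)$. Discarding coordinates of large variance therefore does not help.

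### 4.3 The Aggregator

Encode a candidate corrupted set by $t\in\mathcal T=\{t\in\{0,1\}^n:\sum_it_i=\epsilon n\}$. The mean and residual vector of column $k$ are
$$\mu_k(t)=\frac1h\sum_i(1-t_i)x_{ik},\qquad \xi_k(t)=\big((1-t_i)(x_{ik}-\mu_k(t))\big)_{i\le n}.$$
For $S=\{i:t_i=0\}$, the condition $\|\Sigma_{S,B}\|\le\gamma$ is equivalent to $\sum_{k\in B}\xi_k\xi_k^\top\preceq h\gamma I$.

Let $\mathcal P_j$ be the space of functions on $\mathcal T$ given by polynomials of degree at most $j$. Our relaxation $\mathcal K$ consists of a number $\gamma\in J$, a symmetric $n\times n$ matrix $N$, and linear functionals $E_1,\dots,E_d$ on $\mathcal P_4$. Write
$$p_k=E_k[1],\qquad v_k=E_k[\|\xi_k\|^2]/h.$$
The constraints are:

1. $E_k[\phi^2]\ge0$ for all $\phi\in\mathcal P_2$, and $p_k\le1$ and $v_k\le\gamma$, for every $k$.
2. $E_k[tt^\top]\preceq N$ for every $k$, and $\operatorname{tr}N\le\epsilon n$.
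3. $\sum_kE_k[\xi_k\xi_k^\top]\preceq h\gamma I$.

Every explanation gives a point of $\mathcal K$. Take $t=\mathbf 1_{[n]\setminus S}$ and $N=tt^\top$. Let $E_k$ be evaluation at $t$ for $k\in B$, and zero otherwise. Then $p=\mathbf 1_B$.

We use three convex functions on $\mathcal K$ as error allowances:
$$\begin{aligned}
A_1&=n\gamma,\\
A_2&=(s+2)\gamma+\Gamma\,(\|\mathbf 1-p\|_1-s)_+,\\
A_3&=(2+\sqrt{2Ks})\gamma+\sqrt2\,\Gamma\,(\|\mathbf 1-p\|-\sqrt s)_++\sum_k(v_k-\Gamma p_k)_+ .
\end{aligned}$$
All the positive parts vanish at an explanation.

> **Algorithm 1 (local aggregation).**
> 1. If $K=\infty$, set $\Gamma=1+\max_i\|x_i\|^2$ and replace $J$ by $[0,\Gamma]$.
> 2. Let $A$ be the allowance with the smallest coefficient of $\gamma$, excluding $A_3$ if $K=\infty$.
> 3. Over the cube $\|z\|_\infty\le1+\max_{i,k}|x_{ik}|$, return a minimizer of
> $$F(z)=\max_{\mathcal K}\Big\{\sum_kE_k[(\mu_k-z_k)^2]-\bar\epsilon A\Big\}.$$

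Step 1 loses nothing, because $\|\Sigma_{S,B}\|\le\max_i\|x_i\|^2$ always holds.

### 4.4 Dimensionality Reduction

The following filter settles all but $\tilde O(s)$ coordinates before calling Algorithm 1. It maintains row weights $w$, initially all one, and active coordinates $V$, initially $[d]$.

Let $Y$ have rows $\sqrt{w_i}\,(x_i-\mu_w)_V$, ignoring rows of weight zero. Fix an even $q=O(\log n)$ with $n\cdot0.9^q\le0.01$. The *row scores* and *column scores* are the diagonal entries of $(YY^\top)^q$ and $(Y^\top Y)^q$, respectively.

> **Algorithm 2 (row and column filtering, tolerance $\zeta$).** Repeat the following $\tau=O(q\log(2+\max_i\|x_i\|^2/\zeta))$ times, leaving the loop if $Y$ is zero or empty.
> 1. Estimate every score within a factor $1\pm0.01$.
> 2. If the $s$ largest column estimates carry at least $1\%$ of the column total, remove those columns from $V$.
> 3. Otherwise, let $\rho_i$ be the row estimates. Set $w_i'=(w_i-\theta\rho_i)_+$, where $\theta$ solves $\sum_i\rho_iw_i'/w_i=\frac23\sum_i\rho_i$. If $\sum_iw_i'<(1-2\epsilon)n$, leave the loop. If not, set $w=w'$.
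>
> Return $\mu_w$ on $V$. On the removed columns, return the output of Algorithm 1 applied to those columns.

## 5 Theoretical Proofs

### 5.1 The Optimal Bias

**Theorem 1.** *Let $0\le s<d$ and $1\le K\le\infty$, and put $M=\min\{n,s+1,\sqrt{K(s+1)}\}$. If $n\ge8$ and $\epsilon\le1/3$, then*
$$\frac{\epsilon M}{256}\le\beta^*(s,K)^2\le15\,\epsilon M .$$
*Moreover, for fixed $s$ and $\epsilon<1/2$, as $n\to\infty$,*
$$\begin{aligned}
(\sqrt{2s}-\tfrac32-o(1))\,\epsilon&\le\beta^*(s,1)^2\le(\sqrt{2s}+2)\,\bar\epsilon,\\
(s+1-o(1))\,\epsilon&\le\beta^*(s,\infty)^2\le(s+2)\,\bar\epsilon .
\end{aligned}$$

We prove the lower bounds in Section 5.2 and the upper bounds in Section 5.3.

### 5.2 Analysis of the Hard Inputs

Put $c_m=\Lambda^{-1/2}\big(1-\frac{\Lambda-1}{m-1}\big)$. For fixed $m$, we have $c_m\to1$ as $n\to\infty$. For $m=n-1$ and $n\ge8$, we have $\Lambda=4$ and $c_m\ge1/4$.

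**Lemma 1.** *The input of Section 4.2 satisfies $\|\Sigma_{S_a,B_a}\|\le\sigma_a^2$ for every vertex $a$. For every $z\in\mathbb R^d$,*
$$\sum_a\sqrt{\deg a}\;\|(z-\mu_{S_a})_{\partial a}\|\ \ge\ c_m\sqrt\epsilon\sum_a\sigma_a\deg a .$$

*Proof.* On the rows $S_a$, the column (2) of the edge joining $a$ to $b$ equals $\pm\sigma_a\mathbf 1_{T_b}/\sqrt{\epsilon\Lambda}$. For any coefficients $y_b$,
$$\operatorname{Var}_{S_a}\Big(\sum_by_b\mathbf 1_{T_b}\Big)\le\frac1{1-\epsilon}\operatorname{Var}_{[n]}\Big(\sum_by_b\mathbf 1_{T_b}\Big)\le\epsilon\Lambda\|y\|^2 .$$
This proves the covariance bound.

Next, $|T_a\cap T_b|/n=\epsilon^2+\epsilon(1-\epsilon)C_{ab}$, so $|T_b\setminus T_a|/h=\epsilon(1-C_{ab})$. The means of column $ab$ over $S_a$ and $S_b$ therefore differ by
$$\sqrt{\epsilon/\Lambda}\,(\sigma_a+\sigma_b)(1-C_{ab}).$$
The distances from $z_{ab}$ to these two means sum to at least this amount. Sum over the edges, use (1), and apply Cauchy–Schwarz at each vertex. ∎

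*Proof of the lower bounds in Theorem 1.* Suppose $G$ has at most $s+1$ edges and every $\sigma_a^2$ lies in $J$. Then every $(S_a,B_a,\sigma_a^2)$ explains the same input. Taking expectations in Lemma 1 gives
$$\beta^*(s,K)\ \ge\ c_m\sqrt\epsilon\;\frac{\sum_a\sigma_a\deg a}{\sum_a\sigma_a\sqrt{\deg a}}. \tag{3}$$
Normalize $\Gamma=1$. We use three graphs.

*Exact threshold.* Take the complete graph on $m$ vertices with unit scales, where $m$ is largest subject to $\binom m2\le s+1$. The ratio in (3) is $\sqrt{m-1}$. Since $m(m+1)>2s$, we have $m-1>\sqrt{2s}-3/2$.

*No threshold.* Take a star with $s+1$ leaves of scale $0$ and a center of scale $1$. The ratio is $\sqrt{s+1}$.

*General case.* Let $m=n-1$, $P=\lceil M/4\rceil$ and $Q=\max\{1,\lceil P/K\rceil\}$. Take the complete bipartite graph with $P$ vertices of scale $K^{-1/2}$ and $Q$ vertices of scale $1$. It has $P+Q\le2\lceil n/4\rceil\le m$ vertices.

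If $Q=1$, it has $P\le s+1$ edges. Otherwise $P\ge2$, so $P\le M/2$, and $Q\le2P/K$. Then $PQ\le M^2/(2K)\le s+1$.

Since $P/K\le Q$, the ratio in (3) is at least
$$\frac{PQ}{P\sqrt{Q/K}+Q\sqrt P}\ge\frac{\sqrt P}2 .$$
Hence $\beta^*(s,K)^2\ge\epsilon P/64\ge\epsilon M/256$. ∎

The last construction uses only the endpoints of $J$. Knowing that the threshold is one of two given numbers is thus already as hard, up to constants, as knowing only the interval between them.

**Corollary 1.** *Let $n\ge8$, and partition the coordinates into $L$ chunks. Suppose that, for some finite $\beta'$, an aggregator satisfies*
$$\mathbb E\|(f(X)-\mu_S)_B\|\le\beta'\sqrt{\|\Sigma_{S,B}\|}$$
*for all $X$, all $S$ of size $h$ and every chunk $B$. Then its ordinary bias factor is at least $\frac14\sqrt{\epsilon\min\{L,n-2\}}$. The same holds with $L=s+1\le d$ for any aggregator with a finite local bias factor at $K=\infty$.*

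*Proof.* Use the star with $\min\{L,n-2\}$ leaves and $m=n-1$. For the first claim, place its edges in distinct chunks. Each leaf has scale zero, so either hypothesis makes its term in Lemma 1 vanish almost surely. The center $a$ has $B_a=[d]$ and $\|\Sigma_{S_a}\|\le1$, and it bears all the error. ∎

HiDRA causes a bias of order $\sqrt L$ in implementations that process the chunks separately [4]. Corollary 1 shows that, for $L\le n-2$, even joint processing cannot avoid this if each chunk keeps a threshold-free guarantee.

### 5.3 Correctness of the Aggregator

**Theorem 2.** *For every $\epsilon<1/2$, the output $z$ of Algorithm 1 satisfies, for every explanation,*
$$\|(z-\mu_S)_B\|^2\le\bar\epsilon\,\min\{n,\ s+2,\ 2+\sqrt{2Ks}\}\,\gamma. \tag{4}$$
*If $K=1$ and the algorithm is run with $A=A_3$ and $s=0$, then*
$$\|(z-\mu_S)_B\|^2\le\bar\epsilon\,\big(2+\sqrt{2(d-|B|)}\big)\,\Gamma \tag{5}$$
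*simultaneously for all $S$ of size $h$ and all $B\subseteq[d]$ with $\|\Sigma_{S,B}\|\le\Gamma$. For rational inputs, both bounds can be met within an additive $\zeta$ in time polynomial in the input length and $\log(1/\zeta)$.*

For a point of $\mathcal K$, let $u_k=\min_{z\in\mathbb R}E_k[(\mu_k-z)^2]$. The next lemma is proved in Appendix A.

**Lemma 2 (Two-Copy Lemma).** *For bounded $J$, the set $\mathcal K$ is compact and convex. At each of its points, $u_k$ is attained within the range of column $k$, and*
$$u_k\le\bar\epsilon\,v_k,\qquad\sum_kp_ku_k\le2\bar\epsilon\,\gamma .$$

The fourth root comes from the following inequality.

**Lemma 3.** *If $0\le u_k\le cp_k$ for all $k$ and $\sum_kp_ku_k\le D$, then $\sum_ku_k\le D+\sqrt{cD}\,\|\mathbf 1-p\|$.*

*Proof.* We have $\sum_ku_k=\langle p,u\rangle+\langle\mathbf 1-p,u\rangle$ and $\|u\|^2\le c\langle p,u\rangle\le cD$. Apply Cauchy–Schwarz. ∎

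*Proof of Theorem 2.* We first show that $\sum_ku_k\le\bar\epsilon A$ throughout $\mathcal K$.

For $A_1$, taking the trace in constraint 3 gives $\sum_kv_k\le n\gamma$, and Lemma 2 applies.

For $A_2$, Lemma 2 and $v_k\le\gamma\le\Gamma$ give
$$\sum_ku_k\le2\bar\epsilon\gamma+\bar\epsilon\gamma\|\mathbf 1-p\|_1\le\bar\epsilon A_2 .$$

For $A_3$, apply Lemma 3 to $u_k'=\min\{u_k,\bar\epsilon\Gamma p_k\}$. Since $u_k-u_k'\le\bar\epsilon(v_k-\Gamma p_k)_+$,
$$\sum_ku_k\le\bar\epsilon\Big(2\gamma+\sqrt{2\gamma\Gamma}\,\|\mathbf 1-p\|+\sum_k(v_k-\Gamma p_k)_+\Big).$$
Because $\gamma\le\Gamma\le K\gamma$, the middle term is at most $\sqrt{2Ks}\,\gamma+\sqrt2\,\Gamma(\|\mathbf 1-p\|-\sqrt s)_+$. This gives the bound $\bar\epsilon A_3$.

The objective defining $F$ is continuous, convex in $z$ and concave on $\mathcal K$. By the minimax theorem,
$$\min_zF(z)=\max_{\mathcal K}\Big\{\sum_ku_k-\bar\epsilon A\Big\}\le0 .$$

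Evaluating the objective at an explanation gives (4). For (5), note that $\mathcal K$ places no restriction on $|B|$, and that $\|\mathbf 1-\mathbf 1_B\|=\sqrt{d-|B|}$. The running time is established in Appendix B.1. ∎

This also completes the proof of Theorem 1. For $\epsilon\le1/3$ we have $\bar\epsilon\le6\epsilon$, and the minimum in (4) is at most $\sqrt6\,M$.

### 5.4 Analysis with Dimensionality Reduction

**Theorem 3.** *Let $\epsilon\le1/12$. With probability at least $1-\delta$, the output of Algorithm 2 satisfies (4) for every explanation, with $330\,\epsilon\gamma+2\zeta$ added to the right side. It uses $\tilde O(nd)+\mathrm{poly}(n,s)$ arithmetic operations.*

Both terms suppress factors polynomial in $\log(nd/\delta)$, $\log(1/\zeta)$ and the bit length of an input number. The added error is independent of $s$, so the leading constants of Theorem 1 are preserved. The proof is in Appendix B.2.

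### 5.5 Gaussian Data

The fourth root is not an artifact of worst-case clean sets. Say that $(B,\mu)$ *explains* a distribution $\mathcal D$ on $\mathbb R^d$ if $|B|\ge d-s$ and the marginal of $\mathcal D$ on $B$ is $(1-\epsilon)\mathcal N(\mu,I)+\epsilon\mathcal Q$ for some distribution $\mathcal Q$. An estimator that knows $\mathcal D$ exactly has optimal bias
$$b^*=\sup_{\mathcal D}\ \inf_z\ \sup_{(B,\mu)\text{ explaining }\mathcal D}\|z_B-\mu\| .$$

Let $\Phi$ be the standard normal distribution function, and put
$$\alpha_-=\Phi^{-1}\Big(\frac{1+\epsilon}2\Big),\qquad\alpha_+=\Phi^{-1}\Big(\frac1{2-2\epsilon}\Big).$$

**Theorem 4.** *For $0<\epsilon<1/2$ and $0\le s<d$,*
$$(\sqrt{2s}-\tfrac32)\,\alpha_-^2\le(b^*)^2\le(\sqrt{2s}+2)\,\alpha_+^2 .$$
*In particular, $b^*=(1+o(1))\sqrt{\pi/2}\;\epsilon\,(2s)^{1/4}$ as $\epsilon\to0$ and $s\to\infty$.*

The proof is in Appendix C.

## 6 Related Works

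**Byzantine Robust Aggregators.** The closest work treats $s=0$. RandEigen [1] prompted our question about thresholds and chunks. The CAF filter [5] needs no threshold and has $\beta^2\le6\bar\epsilon$. Nearly linear-time filters appear in [11, 12]. Algorithm 2 borrows their use of a spectral potential and sketched scores, and adds the column step. Recent work on sharper robustness coefficients [18] and random projections [19] also measures error on the whole vector.

**Corrupted Coordinates.** Cellwise contamination [15], coordinate-level corruption [16] and outliers combined with missing entries [17] have all been studied. Those works estimate the entire mean. Here whole columns may be arbitrary, their identity is unknown, and the error is measured on the other columns. We know of no earlier fourth-root bound for this problem.

**Adaptation and Proof Techniques.** Lepski's method [13] and its robust variants [14] remove an unknown parameter by intersecting confidence sets. Theorem 1 shows that adapting to the variance has a polynomial price in our problem. Combining minimax duality with two independent copies is the classical argument behind Jung's and Kirszbraun's theorems. Relaxing an identifiability proof to low-degree moments follows the sum-of-squares approach of [9, 10].

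## 7 Conclusions

We have determined how far the guarantee of a strong aggregator can be localized. With enough clients, ignoring $s$ unknown coordinates costs a factor $s^{1/4}$. Uncertainty of a factor $K$ in the threshold costs a further $K^{1/4}$, until the total reaches $\sqrt s$. Two questions remain open: the leading constant for $1<K<\infty$, and whether the $\mathrm{poly}(n,s)$ term can be removed from the running time.

## A Proof of Lemma 2

**Basic properties.** The constraints are closed and convex. A monomial $\phi$ of degree at most two takes values in $\{0,1\}$ on $\mathcal T$. Positivity on $\phi^2$ and $(1-\phi)^2$ gives $0\le E_k[\phi^2]\le p_k$. By Cauchy–Schwarz, $|E_k[\psi]|\le p_k$ for every monomial $\psi$ of degree at most four. Also $N\succeq0$ has bounded trace. Hence $\mathcal K$ is compact.

If $p_k=0$, then $E_k=0$ and $u_k=0$. Otherwise $u_k$ is attained at $E_k[\mu_k]/p_k$. This is a convex combination of the entries of column $k$, because the numbers $E_k[1-t_i]$ are nonnegative and sum to $hp_k$.

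**An identity.** For $t,t'\in\mathcal T$, put
$$\Delta_k=\mu_k(t')-\mu_k(t),\qquad R_k=\sum_i\big(t_i\,\xi_{ik}(t')-t_i'\,\xi_{ik}(t)\big),$$
where $\xi_{ik}$ is entry $i$ of $\xi_k$. The residuals sum to zero, so
$$R_k=\sum_i(1-t_i')\xi_{ik}(t)-\sum_i(1-t_i)\xi_{ik}(t')=\sum_i(1-t_i)(1-t_i')\,\Delta_k .$$
Therefore
$$R_k=\Big((1-2\epsilon)n+\sum_it_it_i'\Big)\Delta_k. \tag{6}$$

On $\mathcal P_2\otimes\mathcal P_2$, define $\langle\phi,\psi\rangle_k=(E_k\otimes E_k)[\phi\psi]$. This is the tensor square of a positive semidefinite form, so it is positive semidefinite. Write $|\cdot|_k$ for its seminorm.

The function $t_it_i'\Delta_k$ belongs to this space, and $\langle t_it_i'\Delta_k,\Delta_k\rangle_k=|t_it_i'\Delta_k|_k^2\ge0$. Pairing (6) with $\Delta_k$ and applying Cauchy–Schwarz gives $(1-2\epsilon)n\,|\Delta_k|_k\le|R_k|_k$. Moreover,
$$|\Delta_k|_k^2=2p_kE_k[\mu_k^2]-2E_k[\mu_k]^2=2p_ku_k .$$
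Thus
$$2(1-2\epsilon)^2n^2\,p_ku_k\le|R_k|_k^2. \tag{7}$$

**The first bound.** Since $t_i\xi_{ik}(t)=0$, the $i$-th summand of $R_k$ has squared seminorm $2E_k[t_i]E_k[\xi_{ik}^2]$. The triangle inequality and Cauchy–Schwarz give
$$|R_k|_k^2\le2\Big(\sum_iE_k[t_i]\Big)\Big(\sum_iE_k[\xi_{ik}^2]\Big)=2\,\epsilon np_k\cdot hv_k .$$
With (7), this is $u_k\le\bar\epsilon v_k$.

**The second bound.** The two halves of $R_k$ have equal seminorms. Using constraint 2,
$$|R_k|_k^2\le4\Big|\sum_it_i'\xi_{ik}(t)\Big|_k^2=4\operatorname{tr}\big(E_k[\xi_k\xi_k^\top]\,E_k[tt^\top]\big)\le4\operatorname{tr}\big(E_k[\xi_k\xi_k^\top]\,N\big).$$
By constraint 3, the sum over $k$ is at most $4h\gamma\operatorname{tr}N\le4h\gamma\epsilon n$. With (7), this is $\sum_kp_ku_k\le2\bar\epsilon\gamma$. ∎

## B Deferred Proofs on Running Time

### B.1 Algorithm 1

Let $U$ be expectation under the uniform distribution on $\mathcal T$. For a product of $j$ distinct variables, it equals $\binom{n-j}{\epsilon n-j}/\binom n{\epsilon n}$. Gaussian elimination on the resulting Gram matrices gives monomial bases of $\mathcal P_2$ and $\mathcal P_4$, and the expansion of every other monomial. Thus $\mathcal K$ is described by rational linear matrix inequalities in $O(dn^4)$ variables.

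Take $\gamma$ to be the midpoint of $J$, treating it as a constant if $K=1$. Take $N=(\epsilon/2)I$ and $E_k=\eta U$, where $\eta>0$ is sufficiently small and has polynomial bit length. All inequalities hold strictly at this point, because $U$ is positive definite on $\mathcal P_2$. So $\mathcal K$ contains a known ball of radius $2^{-\mathrm{poly}}$ and lies in a ball of radius $2^{\mathrm{poly}}$.

Given membership and approximate evaluation oracles, the ellipsoid method minimizes a convex function over such a body to accuracy $\zeta$ in polynomial time [20, Section 4.3]. One application evaluates $F$. A second minimizes $F$ over the cube and returns $z$ with $F(z)\le\zeta$. ∎

### B.2 Proof of Theorem 3

**Cost.** The scores are the squared column norms of $(YY^\top)^{q/2}$ and $(Y^\top Y)^{q/2}$. In each round, multiply these matrices by fresh Gaussian matrices with $O(\log(nd\tau/\delta))$ rows, one factor at a time. By the Johnson–Lindenstrauss lemma, all estimates in all rounds are accurate with probability at least $1-\delta$. Assume that they are.

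The equation for $\theta$ is piecewise linear and is solved by sorting. The loop therefore costs $\tilde O(nd)$, and it passes at most $s\tau$ columns to Algorithm 1.

**Progress.** Let $\lambda=\|Y\|^2$ and $\Psi=\operatorname{tr}(Y^\top Y)^q$. The row scores and the column scores each sum to $\Psi$. For $H\succeq0$ and diagonal $0\preceq D\preceq I$, the Lieb–Thirring inequality gives
$$\operatorname{tr}(D^{1/2}HD^{1/2})^q\le\operatorname{tr}(D^qH^q)\le\operatorname{tr}(DH^q).$$
Recentering can only decrease $Y^\top Y$ in the semidefinite order. Hence each completed round multiplies $\Psi$ by at most $0.991$, and $\lambda$ never increases.

Initially $\Psi\le(n\max_i\|x_i\|^2)^q$. With a sufficiently large constant in $\tau$, completing all the rounds gives $\lambda\le\zeta n$.

**The weighted means.** Fix an explanation $(S,B,\gamma)$. Let $W$, $W_S$ and $W_T$ be the total, clean and corrupted weights. At all times,
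$$W\ge(1-2\epsilon)n,\qquad W_S\ge(1-3\epsilon)n,\qquad W_T\le\epsilon n.$$
Let $\nu$ be the weighted mean of the clean rows. Fact 1 gives
$$\|(\nu-\mu_w)_V\|^2\le\frac{W_T}{W_SW}\lambda\le\frac{1.6\,\epsilon\lambda}n,\qquad\|(\nu-\mu_S)_B\|^2\le\frac83\epsilon\gamma. \tag{8}$$

**Row steps are safe while $\lambda>100n\gamma$.** Let $Y_0$ be the submatrix of $Y$ on rows $S$ and columns $B\cap V$. Splitting its scatter around $\nu$ and using (8),
$$\|Y_0\|^2\le n\gamma+\frac{W_T}W\lambda\le0.11\lambda .$$

Let $\ell_j,r_j$ be left and right singular vectors of $Y$, with squared singular value $\lambda_j$. If $\lambda_j\ge0.9\lambda$, restricting $\sqrt{\lambda_j}\,\ell_j=Yr_j$ to $S$ gives
$$\|(\ell_j)_S\|^2\le\frac2{0.9}\big(0.11+\|(r_j)_{V\setminus B}\|^2\big).$$

Average over $j$ with weights $\lambda_j^q/\Psi$. The indices with $\lambda_j<0.9\lambda$ have total weight at most $0.01$. The average of $\|(r_j)_{V\setminus B}\|^2$ is the share of column score outside $B$, which is below $0.011$ because step 2 did not apply.

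The clean rows therefore carry at most $0.01+\frac2{0.9}\cdot0.121<0.28$ of the row score. They carry less than one third of its estimate.

As $\theta$ grows from zero to its chosen value, total weight is removed at rate
$$\sum_{i:\,\theta\rho_i<w_i}\rho_i\ \ge\ \sum_i\rho_i(1-\theta\rho_i/w_i)_+\ \ge\ \frac23\sum_i\rho_i .$$
Clean weight is removed at rate at most $\frac13\sum_i\rho_i$. So the step removes at least as much corrupted weight as clean weight.

**Conclusion.** Suppose the algorithm leaves the loop in step 3 while $\lambda>100n\gamma$. Since $\lambda$ never increases, every row step so far was safe, including the proposed one. Together they remove weight at most $2\epsilon n$, contradicting the exit condition.

Thus $\lambda\le n\max\{100\gamma,\zeta\}$ on exit. By (8), the squared error on $B\cap V$ is at most $330\epsilon\gamma+\zeta$.

Among the removed columns, at most $s$ lie outside $B$, and $\|\Sigma_{S,B\setminus V}\|\le\gamma$. Theorem 2 bounds the squared error on $B\setminus V$, up to $\zeta$. Adding the two errors finishes the proof. ∎

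## C Proof of Theorem 4

**Lower bound.** The distributions $\mathcal N(\pm\alpha_-,1)$ have total variation distance $\epsilon$. They can therefore be written as $(1-\epsilon)\mathcal D_0+\epsilon\mathcal D_\pm$ with a common $\mathcal D_0$.

Take the complete graph on $m$ vertices, with $m$ largest subject to $\binom m2\le s+1$. Draw independent Bernoulli$(\epsilon)$ bits $t_a$. Given the bits, draw the coordinate of each edge $a<b$ independently:

- from $\mathcal D_+$ if $(t_a,t_b)=(1,0)$;
- from $\mathcal D_-$ if $(t_a,t_b)=(0,1)$;
- from $\mathcal D_0$ otherwise.

Let the unassigned coordinates be independent standard normals.

The event $t_a=0$ has probability $1-\epsilon$. Conditioned on it, the coordinates in $\partial a$ depend on distinct independent bits, so they are independent unit-variance Gaussians. Each vertex thus supplies an explanation on $B_a$.

The two endpoints of an edge assign it the means $-\alpha_-$ and $+\alpha_-$. For any $z$, the $m$ squared errors therefore sum to at least $2\alpha_-^2\binom m2$. One of them is at least $(m-1)\alpha_-^2\ge(\sqrt{2s}-3/2)\alpha_-^2$.

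**Upper bound.** Suppose $(B,\mu)$ and $(B',\mu')$ both explain $\mathcal D$, and put $\Delta=\|(\mu-\mu')_{B\cap B'}\|$. The marginal on $B\cap B'$ dominates $1-\epsilon$ times the maximum of the two Gaussian densities. That maximum has integral $2\Phi(\Delta/2)$, so $\Delta\le2\alpha_+$.

In particular, all values that explanations assign to a given coordinate lie in an interval of length $2\alpha_+$. Let $Z$ be the product of these intervals, choosing an arbitrary one for a coordinate that no explanation uses.

Take any probability distribution on finitely many explanations. Put
$$p_k=\Pr[k\in B],\qquad u_k=p_k\operatorname{Var}(\mu_k\mid k\in B),$$
with $u_k=0$ if $p_k=0$. Then $u_k\le\alpha_+^2p_k$. Comparing two independent explanations gives $\sum_kp_ku_k=\frac12\mathbb E\Delta^2\le2\alpha_+^2$. Also $\|\mathbf 1-p\|^2\le\|\mathbf 1-p\|_1\le s$. By Lemma 3,
$$\min_{z\in Z}\mathbb E\|z_B-\mu\|^2=\sum_ku_k\le(2+\sqrt{2s})\,\alpha_+^2 .$$

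By the minimax theorem, every finite family of explanations has a common $z\in Z$ meeting this bound. Since $Z$ is compact, the finite intersection property gives one $z$ that meets it for all explanations. ∎
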